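# Safe forgetting in mirror descent for latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent for maximum marginal likelihood estimation approximates the posterior by a geometric average of the likelihoods at all past parameters, so its cost per iteration grows without bound. We ask which other weightings of the past may be used, and give an exact answer. For relatively smooth models, a weighting always leads to stationarity if and only if it is a Pollaczek–Khinchine law from queueing theory. If the joint negative log-likelihood is also convex in the parameter, the admissible weightings are the convolutions of these laws with convex sequences. For Euclidean updates with small steps, a smooth finite window is admissible if and only if it is nonincreasing and positive definite. In particular, dropping the small weights can leave the iterates circling forever around the maximiser of a Gaussian marginal likelihood, however little is dropped and however small the step size. Subtracting the threshold from every weight has the same cost and converges.

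## 1 Introduction

A latent variable model specifies a joint density $p_\theta(x,y)$ for data $y$ and an unobserved variable $x$. Maximum marginal likelihood estimation (MMLE) seeks a maximiser of $p_\theta(y)=\int p_\theta(x,y)dx$, usually along with the posterior of $x$. The expectation-maximisation (EM) algorithm (Dempster et al., 1977) does this by coordinate descent on a free energy (Neal and Hinton, 1998), and particle gradient descent follows a gradient flow of the same functional (Kuntz et al., 2023; Caprio et al., 2025). More recent methods track the moving posterior by reweighting particles (Cuin et al., 2026) or by transporting them (Sharrock and Akyildiz, 2026).

Crucinio (2025), building on Chopin et al. (2024), applies mirror descent to the free energy and implements it with sequential Monte Carlo (SMC). This needs no derivatives in $x$, but the $n$-th target is a product of $n$ tempered likelihoods. Her practical algorithm keeps only the newest one. In her conclusions she suggests two compromises: keep a fixed number of recent terms, or discard the terms whose exponent is below a threshold.

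These suggestions raise a general question: *for which weightings of the past likelihoods is the algorithm guaranteed to converge?* To our knowledge it has not been asked. One might expect any weighting close to the original to work. We show that what matters is the shape of the weights, and we determine the admissible shapes. The suggested truncations are not among them, but a small modification is.

The closest results come from other fields. Convex and positive definite kernels are classical sufficient conditions for the stability of Volterra equations (Levin and Nohel, 1964; Gripenberg et al., 1990). Our Lyapunov function borrows from that literature the idea of storing energy in the history; see also Fritz et al. (2021). Kharitenko and Scherer (2022) show that the stability test of Zames and Falb (1968) is exact for uniform gain bounds when the dimension is free. We follow them in using linear programming duality on periodic signals, and Goujaud et al. (2023) use cycles similarly for the heavy-ball method. Those works concern a linear system in feedback with a static nonlinearity. Here both updates are nonlinear, and we solve the dual conditions in closed form, boundary cases included. Smoothed piecewise linear mirror maps appear as worst cases in Dragomir et al. (2022). Finally, Schneider and Vodrahalli (2024) prove that exponential weights over a sliding window have linear regret against an adversary. In our setting the losses are generated by a descent step on one fixed model.

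Section 2 defines mirror descent with a general memory and classifies the memories that always converge. Section 3 treats finite windows with small step sizes and gives a convergent algorithm of bounded cost. Section 4 works through examples and Section 5 discusses what remains open. All proofs are in the appendices.

### Notation

The parameter lies in $\mathbb R^d$ and the latent variable in a $\sigma$-finite measure space $(\mathcal X,dx)$. We write $\mu(\varphi)=\int\varphi\,d\mu$ and
$$U(\theta,x)=-\log p_\theta(x,y),\qquad f(\theta)=-\log p_\theta(y),\qquad \pi_\theta=p_\theta(\cdot|y).$$
Both $U$ and $f$ are finite, $U(\cdot,x)$ is $C^1$, and $\nabla$ acts on $\theta$. A mirror map is a strongly convex $C^1$ function $h$ on $\mathbb R^d$, with $B_h(\theta'|\theta)=h(\theta')-h(\theta)-\langle\nabla h(\theta),\theta'-\theta\rangle$.

We specify models through $U$. Any $U$ with $f$ bounded below is, up to an additive constant, that of a model with a binary observation.

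## 2 Mirror descent with a general memory

### 2.1 Background on mirror descent for MMLE

The free energy is $\mathcal F(\theta,\mu)=f(\theta)+\mathrm{KL}(\mu|\pi_\theta)$. With step size $\gamma$, the scheme of Crucinio (2025) is
$$\nabla h(\theta_{n+1})=\nabla h(\theta_n)-\gamma\,\mu_n(\nabla U(\theta_n,\cdot)),\tag{1}$$
together with $\mu_{n+1}\propto\mu_n^{1-\gamma}p_{\theta_n}(\cdot,y)^\gamma$. We keep (1) and generalise the second update.

**Definition 1 (Memory).** A *memory* is a probability vector $w=(w_j)_{j\ge0}$. Given $\theta_0$ and a density $\mu_{\rm in}$, the corresponding *run* is defined by (1) and
$$\mu_n(x)\propto\mu_{\rm in}(x)^{\epsilon_n}\prod_{j=0}^np_{\theta_{n-j}}(x,y)^{w_j},\qquad \epsilon_n=\sum_{j>n}w_j,\qquad n\ge0.\tag{2}$$
The run *settles* if $\nabla f(\theta_n)\to0$ and $\mathrm{KL}(\mu_n|\pi_{\theta_n})\to0$.

The original scheme updates both components simultaneously. It has $w_0=0$ and $w_j=\gamma(1-\gamma)^{j-1}$ for $j\geq1$. Tempering towards the parameter just computed gives the *sequential* scheme $w_j=\gamma(1-\gamma)^j$. An exact E-step is $w=(1,0,0,\dots)$.

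**Assumption 1.** For some $L>0$, $Lh-U(\cdot,x)$ is convex for every $x$.

**Assumption 2.** For some $l\ge0$, $U(\cdot,x)-lh$ is convex for every $x$.

**Assumption 3.** $f(\theta)\to\infty$ as $\|\theta\|\to\infty$, $\nabla U$ is bounded on $\Theta\times\mathcal X$ for each bounded $\Theta$, and $\log(\mu_{\rm in}/\pi_{\theta_0})$ is bounded.

The first two are relative smoothness and relative convexity (Lu et al., 2018), and together they form Assumption 1 of Crucinio (2025). If $\mathcal X$ is finite and $\mu_{\rm in}>0$, the third only asks that $f$ be coercive.

### 2.2 Classification of safe memories

**Definition 2 (Safety).** A memory is *safe* if every run satisfying Assumptions 1 and 3 with $\gamma L\le1$ settles. It is *safe under convexity* if every such run that also satisfies Assumption 2 settles.

The quantifier ranges over all models, mirror maps and initialisations. The value of $\gamma$ is immaterial, since it can be absorbed into $h$. A sequence $c$ is *convex* if $c_{j-1}-2c_j+c_{j+1}\ge0$ for all $j\ge1$. Our main result is proved in Appendices A and B.

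**Proposition 1 (Classification).**

1. *A memory $w$ is safe under convexity if and only if*
$$w_n=c_n+\sum_{j=1}^nr_jw_{n-j},\qquad n\ge0,\tag{3}$$
*for a nonnegative convex sequence $(c_j)_{j\ge0}$ and a nonnegative nonincreasing sequence $(r_j)_{j\ge1}$.*
2. *It is safe if and only if this holds with $c_j=0$ for all $j\ge1$.*

*When either condition fails, there is a run in the corresponding class whose iterates eventually pass in cyclic order through $P\ge2$ disjoint compact sets. One can take $\mathcal X$ finite, $U$ and $h$ smooth, $\mu_{\rm in}=\pi_{\theta_0}$, and $l>0$ in case 1.*

Summing (3) gives $\sum c_j+\sum r_j=1$. Up to initial terms, (3) says that
$$\mu_n\propto\prod_{j\ge0}p_{\theta_{n-j}}(\cdot,y)^{c_j}\prod_{j\ge1}\mu_{n-j}^{r_j}.$$
Thus past *approximations* may always be reused with nonincreasing exponents. Past *likelihoods* may be added, with convex exponents, when $U$ is convex. Nothing else is safe.

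**Remark 1.** Consider the reflected walk $Y_{n+1}=(Y_n+\xi_n)_+$ with i.i.d. integer steps $\xi_n\ge-1$ of negative mean. Balancing the flux across each level shows that its stationary law satisfies
$$w_n\,\mathbb P(\xi=-1)=\sum_{j=1}^nw_{n-j}\,\mathbb P(\xi\ge j),\qquad n\geq1.$$
Every nonnegative nonincreasing $r$ with $\sum r_j<1$ has the form $r_j=\mathbb P(\xi\ge j)/\mathbb P(\xi=-1)$. The safe memories are therefore exactly these stationary laws, which are given by the Pollaczek–Khinchine formula (Asmussen, 2003). The memories safe under convexity are their convolutions with convex probability vectors.

A summable nonnegative convex sequence is nonincreasing, and $c\equiv0$ in (3) would force $w\equiv0$. Hence $w_0=c_0>0$ and $w_n\ge w_0r_1^n$. A finitely supported $w$ must then have $r\equiv0$.

**Corollary 1.** *A finitely supported memory is safe under convexity if and only if it is convex. It is safe if and only if it is the exact E-step.*

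**Remark 2.** The sequential scheme is safe, with $c_0=\gamma$ and $r_1=1-\gamma$. The simultaneous scheme has $w_0=0$, so it can cycle under Assumptions 1–3 with $l>0$ and $\gamma L\le1$. Proposition 2 of Crucinio (2025), which asserts that $\mathcal F(\theta_n,\mu_n)$ tends to its minimum, therefore needs a further hypothesis. We do not use it.

## 3 Finite memories

### 3.1 Euclidean updates with small step sizes

The cycles in Proposition 1 use a specially chosen $h$ and the step size $1/L$. We now show that the phenomenon depends on neither, nor on local maxima of the likelihood.

Take $h=\|\cdot\|^2/2$ and a window of about $\tau/\gamma$ iterations. Describe its shape by a probability density $k\in C^1([0,\tau])$ that is positive on $[0,\tau)$. A family of memories indexed by $\gamma$ *has profile $k$* if it is supported on $\{0,\dots,J\}$ with $\gamma J\to\tau$, and $\sum_jw_j\delta_{\gamma j}\to k(s)ds$ weakly as $\gamma\to0$. The relevant condition is
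$$k'\le0\qquad\text{and}\qquad\int_0^\tau k(s)\cos(\omega s)\,ds\ge0\quad\text{for all }\omega.\tag{4}$$

**Proposition 2 (Small step sizes).** *Let $h=\|\cdot\|^2/2$.*

1. *If (4) holds and $w_j\propto k(\gamma j)\mathbf 1\{\gamma j<\tau\}$, every run satisfying Assumptions 1–3 with $\gamma L<1$ settles.*
2. *If (4) fails, there are a model on $\mathbb R^4$ and an initialisation, satisfying Assumptions 1–3 with $l>0$ and with $f(\theta)=m\|\theta\|^2/2+\mathrm{const}$ for some $m>0$, such that the following holds. For every family with profile $k$ and all sufficiently small $\gamma$, the first two coordinates of $\theta_n$ wind around the origin forever, and*
$$f(\theta_n)-\min f\ge1\qquad\text{for all }n.$$
*This persists under arbitrary errors in the gradient in (1) that are smaller than a positive constant independent of $\gamma$.*

The proof is in Appendix C. In the counterexample the latent variable is an angle that pulls the parameter around a circle. When (4) fails, the memory of this motion pushes the angle forward, so the motion sustains itself.

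### 3.2 A practical algorithm: soft thresholding

For $0<\gamma<1$ and a lag $J\ge1$, consider
$$w_j^{\rm hard}\propto(1-\gamma)^j\,\mathbf 1\{j<J\},\qquad w_j^{\rm soft}\propto\big[(1-\gamma)^j-(1-\gamma)^J\big]_+.\tag{5}$$
The first drops the weights that do not exceed a threshold. The second subtracts the threshold from every weight. It is convex, hence safe under convexity for every $J$.

Either memory can be used in an SMC sampler. For $n\ge J$ the incremental weight is
$$\frac{\mu_n(x)}{\mu_{n-1}(x)}\propto p_{\theta_n}(x,y)^{w_0}\prod_{j=1}^Jp_{\theta_{n-j}}(x,y)^{w_j-w_{j-1}},$$
which takes $J+1$ likelihood evaluations in both cases.

**Proposition 3 (Linear convergence).** *Let $h=\|\cdot\|^2/2$ and $w=w^{\rm soft}$. Suppose that Assumptions 1 and 2 hold with $\gamma L\le1$, and that $f$ is $m$-strongly convex with minimiser $\theta^\star$. Then, whatever $\theta_0,\dots,\theta_J$ are, for all $n\ge J$,*
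$$\frac m2\|\theta_n-\theta^\star\|^2+2L\,\mathrm{KL}(\mu_n|\pi_{\theta_n})\le\Psi_J\Big(1-\frac{\gamma m}{1+16L^2}\Big)^{n-J},$$
*where $\Psi_J<\infty$ is defined in Appendix D.*

The rate does not depend on the lag or the dimensions, and Assumption 3 is not needed.

## 4 Examples

### 4.1 Averaging two posteriors

By Corollary 1, the E-step $\mu_n\propto\pi_{\theta_n}^{1-s}\pi_{\theta_{n-1}}^{s}$ is safe under convexity exactly when $s\le1/3$. Without convexity it is safe only for $s=0$.

### 4.2 Fixed-lag truncation

With constant step size, both truncations suggested by Crucinio (2025) give $w^{\rm hard}$ shifted by one index. We renormalise the exponents, since otherwise the target would be a tempered posterior.

Neither $w^{\rm hard}$ nor its shift is convex when $J\ge2$ and $\gamma<1/2$. For $J=\lceil\tau/\gamma\rceil$, both have profile $k(s)\propto e^{-s}$ on $[0,\tau]$, and
$$\int_0^\tau e^{-s}\cos(\omega s)\,ds=\frac{1-e^{-\tau}\cos\omega\tau+\omega e^{-\tau}\sin\omega\tau}{1+\omega^2}.$$
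This is negative when $\sin\omega\tau=-1$ and $\omega>e^\tau$.

So, however small the discarded mass $e^{-\tau}$, there is a model with Gaussian marginal likelihood on which hard thresholding fails for all small $\gamma$. On that same model, soft thresholding with the same lag converges linearly by Proposition 3.

### 4.3 Dependence on the mirror map

The profile $k(s)\propto(1-s)^3(1+3s)$ on $[0,1]$ is nonincreasing and positive definite (Wendland, 1995), but strictly concave near $0$. Its sampled weights work for Euclidean updates by Proposition 2. For small $\gamma$ they cycle for some other mirror map by Corollary 1.

## 5 Conclusions

We have determined which weightings of past likelihoods make mirror descent for MMLE converge on every relatively smooth model, and on every such model that is convex in the parameter. In practice this suggests tempering towards the newest parameter, and bounding the memory by soft thresholding when $U$ is convex in $\theta$.

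The results concern constant step sizes and exact expectations, apart from the robustness statement in Proposition 2. We do not analyse the particle approximation. The counterexamples are worst cases that depend on the memory, so they do not exclude that a long hard window works on a given model. We do not claim that the rate in Proposition 3 is optimal, and the classification for Euclidean $h$ at a fixed step size remains open.

## References

- Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.
- Caprio, R., Kuntz, J., Power, S. and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *J. Mach. Learn. Res.* 26.
- Chopin, N., Crucinio, F. R. and Korba, A. (2024). A connection between tempering and entropic mirror descent. *ICML*.
- Crucinio, F. R. (2025). A mirror descent approach to maximum likelihood estimation in latent variable models. arXiv:2501.15896.
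- Cuin, J., Carbone, D., Tang, Y. and Akyildiz, Ö. D. (2026). Efficient stochastic optimisation via sequential Monte Carlo. arXiv:2601.22003.
- Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- Dragomir, R.-A., Taylor, A. B., d'Aspremont, A. and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194.
- Fritz, M., Khristenko, U. and Wohlmuth, B. (2021). Equivalence between a time-fractional and an integer-order gradient flow: the memory effect reflected in the energy. arXiv:2106.10985.
- Gale, D. (1960). *The Theory of Linear Economic Models*. McGraw-Hill.
- Goujaud, B., Taylor, A. and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.
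- Kharitenko, A. and Scherer, C. W. (2022). On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.
- Kuntz, J., Lim, J. N. and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.
- Levin, J. J. and Nohel, J. A. (1964). On a nonlinear delay equation. *J. Math. Anal. Appl.* 8.
- Lu, H., Freund, R. M. and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28.
- Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.
- Schneider, J. and Vodrahalli, K. (2024). Online learning with bounded recall. *ICML*.
- Sharrock, L. and Akyildiz, Ö. D. (2026). Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.
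- Wendland, H. (1995). Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Adv. Comput. Math.* 4.
- Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.

## A Proof of Proposition 1: sufficiency

By Assumption 3, $\mu_{\rm in}\propto e^{-U(\theta_0,\cdot)-\psi}$ with $\psi\ge0$ bounded. For $n<0$ put $\theta_n=\theta_0$ and $\mu_n=\mu_{\rm in}$. Let
$$u_n=U(\theta_n,\cdot)+\psi\mathbf 1\{n<0\},\qquad v_n=\sum_{j\ge0}w_ju_{n-j}.$$
Then $\mu_n\propto e^{-v_n}$ for all $n\in\mathbb Z$. Each $u_n-u_0$ is bounded, so all quantities below are finite. Assumption 3 also gives $\nabla f(\theta)=\pi_\theta(\nabla U(\theta,\cdot))$.

**Lemma 1.** *Under Assumption 3, a run with bounded $(\theta_n)$ settles if and only if $\theta_{n+1}-\theta_n\to0$.*

*Proof.* Suppose that $\mathrm{KL}(\mu_n|\pi_{\theta_n})\to0$. Pinsker's inequality and (1) give
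$$\nabla h(\theta_n)-\nabla h(\theta_{n+1})=\gamma\nabla f(\theta_n)+o(1).$$
Since $\nabla h$ is continuous and strongly monotone, $\nabla f(\theta_n)\to0$ is then equivalent to $\theta_{n+1}-\theta_n\to0$.

It remains to note that $\theta_{n+1}-\theta_n\to0$ implies $\|v_n-u_n\|_\infty\to0$, by dominated convergence in $j$, and that $\mathrm{KL}(\mu_n|\pi_{\theta_n})\le2\|v_n-u_n\|_\infty$. ∎

### A.1 A Lyapunov function

Assume (3). Then $v_n=\sum_jc_ju_{n-j}+\sum_jr_jv_{n-j}$. For $n\ge0$ define
$$\mathcal G_n(\mu)=\sum_{j\ge0}c_j\mathcal F(\theta_{n-j},\mu)+\mu(\psi)\sum_{j>n}c_j+\sum_{j\ge1}r_j\mathrm{KL}(\mu|\mu_{n-j}).$$
Since $\sum c_j+\sum r_j=1$, we have $\mathcal G_n(\mu)=\Phi_n+\mathrm{KL}(\mu|\mu_n)$, where $\Phi_n=\mathcal G_n(\mu_n)\ge\sum_jc_jf(\theta_{n-j})$.

Put $a_j=c_{j-1}-c_j$ for $j\ge1$. In the difference $\mathcal G_{n+1}(\mu_n)-\mathcal G_n(\mu_n)$, the last two terms contribute
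$$-c_{n+1}\mu_n(\psi)+\sum_{j\ge1}(r_{j+1}-r_j)\mathrm{KL}(\mu_n|\mu_{n-j})\le0.$$
Summing the first term by parts gives
$$\Phi_{n+1}-\Phi_n+\mathrm{KL}(\mu_n|\mu_{n+1})\le\sum_{j\ge1}a_j\big[\mathcal F(\theta_{n+1},\mu_n)-\mathcal F(\theta_{n+1-j},\mu_n)\big].\tag{6}$$
Convexity of $c$ has not been used so far.

Assumptions 1 and 2, the update (1) and $\gamma L\le1$ give the usual three-point inequality
$$\begin{aligned}\mathcal F(\theta_{n+1},\mu_n)-\mathcal F(\theta,\mu_n)&\le\langle\mu_n(\nabla U(\theta_n,\cdot)),\theta_{n+1}-\theta\rangle+LB_h(\theta_{n+1}|\theta_n)\\&\le\gamma^{-1}\big[B_h(\theta|\theta_n)-B_h(\theta|\theta_{n+1})\big].\end{aligned}\tag{7}$$
For $\theta=\theta_n$ this holds without Assumption 2. That is the only instance needed in case 2, where $a_j=0$ for $j\ge2$.

Define
$$\mathcal T_n=\gamma^{-1}\sum_{j\ge1}a_jB_h(\theta_{n-j}|\theta_n),\qquad E_n=\Phi_n+\mathcal T_n.$$
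Substituting (7) with $\theta=\theta_{n+1-j}$ into (6) yields
$$E_{n+1}\le E_n-\mathrm{KL}(\mu_n|\mu_{n+1})-\gamma^{-1}\sum_{j\ge1}(a_j-a_{j+1})B_h(\theta_{n-j}|\theta_n).\tag{8}$$

### A.2 Convergence

Convexity of $c$ means that $a_j\ge a_{j+1}\ge0$, so $E_n$ is nonincreasing. Since $c_0>0$ and $f$ is coercive, $(\theta_n)$ is bounded and $E_n$ converges.

Choose $q$ with $a_q>a_{q+1}$. By (8), $\theta_{n+q}-\theta_n\to0$ and $\|\mu_{n+1}-\mu_n\|_{\rm TV}\to0$. Applying (7) at time $n+i$ with $\theta=\theta_{n+i}$,
$$\frac1\gamma\sum_{i=0}^{q-1}B_h(\theta_{n+i}|\theta_{n+i+1})\le\sum_{i=0}^{q-1}\mu_{n+i}(u_{n+i}-u_{n+i+1})=\mu_n(u_n-u_{n+q})+o(1)\to0.$$
Thus $\theta_{n+1}-\theta_n\to0$, and Lemma 1 applies. ∎

## B Proof of Proposition 1: necessity

Let $\chi=1$ in case 1 and $\chi=0$ in case 2. Let $j_0=\min\{j:w_j>0\}$. For functions $G,H$ on $\mathbb Z_P$ write
$$F(i)=G(i-1)+\chi H(i-1)-H(i),\qquad S(m)=\sum_{j\ge0}w_jF(m-j).$$

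### B.1 Duality

**Lemma 2.** *If the condition in Proposition 1 fails, there are $P\ge2$ and $G,H:\mathbb Z_P\to[0,\infty)$, vanishing exactly at $0$, such that $S(m)\ge S(0)+1$ for all $m\ne0$.*

*Proof.* By perturbation and scaling, it suffices to find $G,H\ge0$ with $G(0)=H(0)=0$ and $S(m)>S(0)$ for $m\neq0$. Suppose that none exist for any $P$. We derive (3).

We use Ville's theorem of the alternative (see Gale, 1960): if no $v\ge0$ satisfies $Av>0$, then $\lambda^\top A\le0$ for some probability vector $\lambda$. It gives a probability $\lambda_P$ on $\mathbb Z_P\setminus\{0\}$ with $\sum_m\lambda_P(m)(S(m)-S(0))\le0$ for all nonnegative $G,H$ vanishing at $0$.

Regard $\nu_P=\lambda_P-\mathbf 1_{\{0\}}$ as a periodic function on $\mathbb Z$, and put $\ell_P(i)=\sum_jw_j\nu_P(i+j)$. The inequality reads $\sum_{i\in\mathbb Z_P}\ell_P(i)F(i)\le0$. The coefficients of $G(i)$ and $H(i)$ give
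$$\ell_P(i+1)\le0,\qquad\chi\ell_P(i+1)\le\ell_P(i),\qquad1\le i\le P-1.$$
If $\chi=0$, then $\ell_P(i)=0$ for $2\le i\le P-1$. Also, $\ell_P$ sums to zero over a period. So in both cases
$$0\ge\ell_P(2)\ge\dots\ge\ell_P(P),\qquad\sum_{i=2}^P|\ell_P(i)|=\ell_P(1)\le1.$$
In particular $|\ell_P(i)|\le1/(P-i+1)$ for $2\le i\le P$.

Let $P\to\infty$ along a subsequence on which $\nu_P\to\nu$ pointwise on $\mathbb Z$. Then $\nu(0)=-1$, $\nu\ge0$ elsewhere, and $\sum\nu\le0$. By dominated convergence, $\ell_P(i)\to\ell(i)=\sum_jw_j\nu(i+j)$. The bounds above show that:

- $\ell(i)=0$ for $i\ge2$;
- the numbers $\alpha_j=-\ell(1-j)$, $j\ge1$, are nonnegative and nonincreasing, and vanish for $j\ge2$ if $\chi=0$;
- $\sum_j\alpha_j\le\ell(1)$, by Fatou's lemma.

Hence $0\le\sum\ell=\sum\nu\le0$. It follows that $\sum\nu=0$ and $\ell(1)=\sum_j\alpha_j$.

The first property forces $\nu(m)=0$ for $m\ge j_0+2$. If $m^*$ is the largest integer with $\nu(m^*)\ne0$, then $\ell(m^*-j_0)=w_{j_0}\nu(m^*)\ne0$. So $\ell\not\equiv0$, and therefore $\alpha_1>0$. Since $-\alpha_1=\ell(0)\ge-w_0$, we get $j_0=0$. Consequently $\nu(m)=0$ for $m\ge2$, and $w_0\nu(1)=\ell(1)>0$.

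Finally, sum $\ell(i)$ over $i\ge1-n$ and use $\sum\nu=0$:
$$\sum_{j>n}\alpha_j=\nu(1)w_n-\sum_{j=1}^nw_{n-j}\sum_{i\le-j}\nu(i).$$
This is (3) with $c_n=\nu(1)^{-1}\sum_{j>n}\alpha_j$ and $r_j=\nu(1)^{-1}\sum_{i\le-j}\nu(i)$. These sequences have the required properties. ∎

For example, if $w=(\frac12,\frac12)$ and $\chi=1$, take $P=4$, $G(1)=2$, $H(3)=1$ and all other values zero. Then $2S=(0,1,2,1)$, which has a strict minimum at $0$.

### B.2 Construction of a cycling model

Take $P,G,H$ from Lemma 2. Let $(e_i)_{i\in\mathbb Z_P}$ be the standard basis of $\mathbb R^P$, with integer subscripts read modulo $P$. We build latent states such that state $i$ sends the parameter from $e_i$ to $e_{i+1}$, while the memory selects state $n$ at time $n$.

**The mirror map.** Choose $0<\delta\le1/32$ with $3\delta$ smaller than every positive value of $G$ and $H$. Let $\varphi$ be smooth and convex, with $\varphi(t)=0$ for $t\le\delta$ and $\varphi(t)=t-2\delta$ for $t\ge3\delta$. For $D\in\{G,H\}$ and $z\in\mathbb R^P$ put
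$$\varphi_i^D(z)=\varphi\Big(\sum_mD(m-i)\langle z,e_m\rangle\Big),\qquad h_0(z)=\frac\delta2\|z\|^2+\sum_i\big(\varphi_i^G+\chi\varphi_i^H\big)(z).$$
For $m\ne m'$, the divergence $B_{\varphi_i^D}(e_m|e_{m'})$ equals $D(m-m')-2\delta$ if $i=m'$, equals $2\delta$ if $i=m$, and vanishes otherwise. Hence
$$B_{h_0}(e_m|e_{m'})=\delta+G(m-m')+\chi H(m-m').$$
The functions $g_i(z)=B_{h_0}(z|e_{i+1})-\varphi_i^H(z)$ therefore satisfy $|g_i(e_m)-F(m-i)|\le3\delta$. Choose $0<\eta<1/2$ such that
$$\|z-e_m\|\le\eta\quad\Longrightarrow\quad\nabla\varphi_m^H(z)=0\ \text{ and }\ |g_i(z)-F(m-i)|\le4\delta\text{ for all }i.\tag{9}$$

**The model.** To reach the cycle from the initial condition, we add a scalar clock $t$ and some starting states. The numbers $\bar t_n=\sum_jw_j2^{-(n-j)_+}$ lie in $(0,1]$ and decrease strictly for $n\ge j_0$.

Let $T>j_0$ be an integer and $K,M,\beta>0$, to be chosen in this order. Put $\mathcal X=\{j_0,\dots,T+P-1\}$, $s_x=\bar t_{\min(x,T)}$, $\theta=(z,t)$ and
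$$U(\theta,x)=\beta\Big[B_{h_0}(z|e_{x+1})-\mathbf 1\{x\ge T\}\varphi_x^H(z)+\frac M4t^2+K(s_x^2-2s_xt)\Big],\qquad h(\theta)=\gamma\beta\Big[h_0(z)+\frac M2t^2\Big].$$
Start from $\theta_0=(0,1)$ and $\mu_{\rm in}=\pi_{\theta_0}$.

Assumption 1 holds with $L=1/\gamma$. Assumption 3 holds because $\varphi_x^H$ grows at most linearly. If $\chi=1$, each $U(\cdot,x)$ is strongly convex and $\nabla^2h$ is bounded, so Assumption 2 holds with $l>0$.

The update (1) becomes
$$\nabla h_0(z_{n+1})=\sum_x\mu_n(x)\big[\nabla h_0(e_{x+1})+\mathbf 1\{x\ge T\}\nabla\varphi_x^H(z_n)\big],\qquad t_{n+1}=\frac{t_n}2+\frac{2K}M\sum_x\mu_n(x)s_x.\tag{10}$$
Thus $z_n$ stays in a compact set independent of $T,K,M,\beta$, and $|t_n-2^{-n}|\le4K/M$. Take $M=128K^2$. Then
$$\mu_n(x)\propto\exp\big(-\beta[A_n(x)+K(s_x-\bar t_n)^2+\rho_n(x)]\big),\qquad|\rho_n|\le1/16.$$
Here $A_n(x)$ is the $w$-average over the past of the $z$-dependent part of $U/\beta$. It satisfies $|A_n|\le C$, with $C$ independent of $T,K,M,\beta$.

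**The cycle.** We show by induction that $\|z_n-e_n\|\le\eta$ for all $n>j_0$. Let $n\ge j_0$, and assume the claim for the indices in $(j_0,n]$. Put $x_n=n$ if $n<T$. Otherwise let $x_n$ be the state $x\ge T$ congruent to $n$ modulo $P$.

Suppose first that $n,x\ge T$. By (9),
$$|A_n(x)-S(n-x)|\le4\delta+(C+\|F\|_\infty)\sum_{j\ge T-j_0}w_j\le\frac14$$
for $T$ large. So $A_n(x)\ge A_n(x_n)+1/2$ if $x\ne x_n$, while $s_x=s_{x_n}$.

In every other case with $x\ne x_n$,
$$(s_x-\bar t_n)^2-(s_{x_n}-\bar t_n)^2\ge\Delta:=\min_{j_0\le i<T}(\bar t_i-\bar t_{i+1})^2>0.$$
Take $K=(2C+1)/\Delta$. Combining the two cases, $\mu_n(x_n)\ge1-|\mathcal X|e^{-\beta/4}$.

By (9) and (10), $\nabla h_0(z_{n+1})=\nabla h_0(e_{n+1})+O(e^{-\beta/4})$, uniformly in $n$. For large $\beta$, strong convexity of $h_0$ completes the induction. The run is bounded and its increments do not vanish, so by Lemma 1 it does not settle. ∎

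## C Proof of Proposition 2

### C.1 Convergence under (4)

Extend $k$ by zero beyond $\tau$ and evenly to $\mathbb R$. It is bounded, integrable and continuous at $0$, and its Fourier transform is nonnegative. The transform is therefore integrable. By Fourier inversion, $k(\tau)=0$ and $k$ is positive definite, so the matrix $(w_{|n-n'|})$ is positive semidefinite.

Use (6) with $c=w$ and $r=0$, noting that $a_j\ge0$. Put $d_n=\theta_{n+1}-\theta_n$, which is zero for $n<0$. We have $\sum_ja_j=w_0$ and $\sum_ja_j(\theta_{n+1}-\theta_{n+1-j})=\sum_jw_jd_{n-j}$. The first line of (7) then gives
$$\Phi_{n+1}-\Phi_n\le-\frac1\gamma\sum_{j\ge0}w_j\langle d_n,d_{n-j}\rangle+\frac{Lw_0}2\|d_n\|^2.$$
Summing over $0\le n<N$,
$$\Phi_N-\Phi_0\le-\frac1{2\gamma}\sum_{n,n'<N}w_{|n-n'|}\langle d_n,d_{n'}\rangle-\frac{w_0}2\Big(\frac1\gamma-L\Big)\sum_{n<N}\|d_n\|^2.$$
The double sum is nonnegative and $\Phi_N\ge\sum_jw_jf(\theta_{N-j})$. Hence the run is bounded and $d_n\to0$, and Lemma 1 applies. ∎

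### C.2 A rotating model when (4) fails

Write $\theta=(\zeta,\xi)\in\mathbb C^2=\mathbb R^4$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We work with $h=\beta\|\cdot\|^2/2$, which the change of variable $\theta\mapsto\sqrt\beta\,\theta$ turns into $\|\cdot\|^2/2$.

**The driving term.** Let $0<\Omega\le1/(100\tau)$, let $N\ge1$ be an integer and let $A\ge0$. Let $g:\mathbb C\to[0,\infty)$ be convex with Lipschitz gradient, and zero near $1$. For $x\in\mathbb T$ put
$$V(\theta,x)=\frac\Omega2\big|\zeta-(1+\mathrm i)e^{\mathrm ix}\big|^2+\frac\Omega2\big|\xi-A(1+\mathrm iN)e^{\mathrm iNx}\big|^2+g(\zeta e^{-\mathrm ix}),\qquad\Gamma(\phi)=(e^{\mathrm i\phi},Ae^{\mathrm iN\phi}).$$
Then $-\nabla V(\Gamma(\phi),\phi)=\Omega\,\Gamma'(\phi)$. We choose these data so that
$$\kappa:=-\int_0^\tau\partial_xV(\Gamma(-\Omega s),0)\,k(s)\,ds>0.\tag{11}$$
There are two cases.

- Suppose that $\hat k=\int e^{-\mathrm i\omega s}k(s)ds$ has negative real part for some $\omega>0$. Take $g=0$ and $\Omega=\omega/N$. The second term of $V$ contributes $\omega A^2(\operatorname{Im}\hat k-N\operatorname{Re}\hat k)$ to $\kappa$. Take $N$ large, and then $A$ large.
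- Suppose that $k'>0$ on some $[s_0-a,s_0+a]\subset(0,\tau)$. Take $A=0$, $N=1$, $\Omega=1/(100\tau)$ and $g(z)=A'(\operatorname{Re}(ze^{\mathrm i\Omega s_0})-\cos\Omega a)_+^2$. Integrating by parts, the third term contributes $\Omega^{-1}\int g(e^{-\mathrm i\Omega s})k'(s)ds>0$. Take $A'$ large.

**The model.** For small $\delta>0$, let $\mathcal C$ be the closed convex cone of complex numbers with argument in $[-\Omega\tau,2\delta]$. Put $W(\theta,x)=\operatorname{dist}(\zeta e^{-\mathrm ix},\mathcal C)^2$, which is convex in $\theta$ with Lipschitz gradient. Let $\mathsf s:[0,1]\to[0,\tau]$ be the inverse of $s\mapsto\int_s^\tau k$.

On $\mathcal X_1=\mathbb T\times[0,1]$ define
$$U(\theta,x,v)=\beta(V+MW)(\theta,x)+Kv^2,\qquad\mu_{\rm in}(x,v)\propto\exp\big(-K[(1-v)^2+|e^{\mathrm ix}-e^{\mathrm i\Omega\mathsf s(v)}|^2]\big),$$
and take $\theta_0=\Gamma(0)$. We study the perturbed update
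$$\theta_{n+1}=\theta_n-\gamma\big[\mu_n(\nabla(V+MW)(\theta_n,\cdot))+\rho_n\big],\qquad\|\rho_n\|\le2\eta.\tag{12}$$
Let $\phi_n$ be the argument of $\zeta_n$, lifted to $\mathbb R$ along the run, and let $C_0=8AN^2+2$.

**Lemma 3.** *One can choose $\delta,M,\beta,K,\eta$ in this order, depending only on $k$, with $\delta\le\Omega\tau/10$ and $\beta\Omega\ge5$, so that the following holds for all small $\gamma$. Every solution of (12) has $\phi_n\to\infty$ and satisfies, for all $n$ and $0\le j\le\min(n,J)$,*
$$\big||\zeta_n|-1\big|\le3\delta,\qquad|\xi_n-Ae^{\mathrm iN\phi_n}|\le C_0\delta,\qquad|\phi_n-\phi_{n-j}-\Omega\gamma j|\le\delta/8.\tag{13}$$

*Proof.* *Step 1: concentration of $\mu_n$.* Let $n\ge J$ and assume (13) up to time $n$. Both $V$ and $W$ are invariant under $(\zeta,\xi,x)\mapsto(e^{\mathrm i\alpha}\zeta,e^{\mathrm iN\alpha}\xi,x+\alpha)$, so we may take $\phi_n=0$. Since $\epsilon_n=0$, the $x$-marginal of $\mu_n$ is proportional to $e^{-\beta(\bar V+M\bar W)}$, where
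$$\bar V=\sum_jw_jV(\theta_{n-j},\cdot),\qquad\bar W=\sum_jw_jW(\theta_{n-j},\cdot).$$

By (13), $\theta_{n-j}=\Gamma(-\Omega\gamma j)+O(\delta)$. As $\partial_xV$ is locally Lipschitz, (11) gives $\bar V'=-\kappa+O(\delta)+o_{\gamma\to0}(1)$ on $[-3\delta,3\delta]$. Fix $\delta$ small enough that $\bar V'\le-\kappa/2$ there for small $\gamma$, and that $g=0$ within distance $5\delta$ of $1$.

For small $\gamma$, all the $\phi_{n-j}$ lie in $[-\Omega\tau-\delta/4,\delta/8]$. Hence $\bar W=0$ on $I=[-\delta/2,-\delta/4]$. On the other hand:

- if $x\in[\delta,\pi]$ and $\Omega\gamma j\ge\Omega\tau-\delta/2$, then $\phi_{n-j}-x\le-\Omega\tau-3\delta/8$;
- if $x\in[-\pi,-3\delta]$ and $\Omega\gamma j\le\delta/2$, then $\phi_{n-j}-x\ge2\delta+3\delta/8$.

These angles have modulus at most $\pi+1/50$, so the corresponding points are at a fixed positive distance from $\mathcal C$. Both sets of indices have $w$-mass bounded below, because $k>0$ on $[0,\tau)$. Thus $\bar W$ is bounded below outside $[-3\delta,\delta]$ by a positive constant depending only on $k$ and $\delta$.

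Fix $M$ large. Using the bound on $\bar V'$ for $x\in[-3\delta,-\delta]$, we obtain
$$(\bar V+M\bar W)(x)\ge\max_I(\bar V+M\bar W)+\kappa\delta/4\qquad\text{for }\delta\le|x|\le\pi.$$
Therefore $\mu_n(|x|\ge\delta)\le8\pi\delta^{-1}e^{-\beta\kappa\delta/4}$.

*Step 2: one update.* For $|x-\phi_n|\le\delta$, the gradients of $W$ and of the $g$-term vanish at $\theta_n$. So for $\beta$ large and $\eta\le\Omega\delta/8$, (12) reads
$$\begin{aligned}\zeta_{n+1}&=(1-\gamma\Omega)\zeta_n+\gamma\Omega\big[(1+\mathrm i)e^{\mathrm i\phi_n}+b_n\big],&|b_n|&\le2\delta,\\ \xi_{n+1}&=(1-\gamma\Omega)\xi_n+\gamma\Omega\big[A(1+\mathrm iN)e^{\mathrm iN\phi_n}+b_n'\big],&|b_n'|&\le(2AN^2+1)\delta.\end{aligned}$$
For small $\gamma$, the first line gives
$$\big||\zeta_{n+1}|-1\big|\le3\delta(1-\gamma\Omega)+2\gamma\Omega\delta+O(\gamma^2)\le3\delta$$
and
$$|\phi_{n+1}-\phi_n-\gamma\Omega|\le\frac{5\delta}{1-3\delta}\gamma\Omega+O(\gamma^2)\le6\gamma\Omega\delta.\tag{14}$$
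The second line then gives
$$|\xi_{n+1}-Ae^{\mathrm iN\phi_{n+1}}|\le(1-\gamma\Omega)C_0\delta+\gamma\Omega\delta(6AN+2AN^2+1)+O(\gamma^2)\le C_0\delta.$$
Neither step depends on $K$.

*Step 3: the first $J$ iterations.* The drift in (12) has linear growth, so $\theta_0,\dots,\theta_J$ are bounded uniformly in $K$ and small $\gamma$. For $n\le J$, the density $\mu_n$ is therefore proportional to
$$\exp\big(-K[(v-\epsilon_n)^2+\epsilon_n|e^{\mathrm ix}-e^{\mathrm i\Omega\mathsf s(v)}|^2]\big)$$
times a factor bounded above and below independently of $K$. Moreover, $\epsilon_n-\int_{\gamma n}^\infty k\to0$ uniformly in $n$ as $\gamma\to0$, with $k$ extended by zero. So for each $\tau'<\tau$,
$$\lim_{K\to\infty}\limsup_{\gamma\to0}\ \max_{\gamma n\le\tau'}\mu_n\big(|e^{\mathrm ix}-e^{\mathrm i\Omega\gamma n}|\big)=0,$$
at a rate in $K$ that does not depend on the family.

Up to time $J$, (12) is thus an Euler scheme for $\dot\theta=-\nabla(V+MW)(\theta,\Omega t)$, whose solution is $\Gamma(\Omega t)$. The drift errors are bounded, and they are arbitrarily small outside an arbitrarily short time interval. By Gronwall's lemma, $\max_{n\le J}\|\theta_n-\Gamma(\Omega\gamma n)\|$ is as small as we wish once $K$ is large and $\eta,\gamma$ are small. Choose them so that (13) holds and $|\phi_n-\Omega\gamma n|\le\delta/100$ for $n\le J$.

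*Step 4: induction.* Step 2 propagates the first two bounds in (13). By Step 3 and (14), the phase error over any window of length at most $J$ is at most $\delta/50+6\Omega\gamma J\delta<\delta/8$. This propagates the third bound. Finally, (14) gives $\phi_n\to\infty$. ∎

### C.3 Making the marginal likelihood Gaussian

We add latent states that fill the gap between the marginal likelihood and a Gaussian, but receive almost no mass under (2) while the parameter moves.

Let $p_1(\theta)=\int_{\mathcal X_1}e^{-U}$ and $m=\beta\Omega/2$. Uniformly on $\mathcal X_1$, $\nabla U$ is Lipschitz and $U\ge m(\|\theta\|-C)_+^2$ for some $C$. Hence $e^{m\|\theta\|^2/2}p_1(\theta)$ is bounded and has a bounded Lipschitz gradient. For large $Q$, the function
$$q(\theta)=-\log\big(Qe^{-m\|\theta\|^2/2}-p_1(\theta)\big)$$
is therefore well defined and strongly convex, with Lipschitz gradient.

Choose $R$ so that every $\theta_n$ allowed by (13) lies in $[-R+1,R-1]^4$. Let $\mathcal X_2=[-R,R]^4$, and let $\mathcal N_R(\cdot\,;\theta)$ be the density of $\mathcal N(\theta,\sigma^2\mathrm{Id})$ conditioned on $\mathcal X_2$. Extend the model to the disjoint union $\mathcal X_1\sqcup\mathcal X_2$ by
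$$p_\theta(u,y)=e^{-q(\theta)}\mathcal N_R(u;\theta),\qquad u\in\mathcal X_2.$$
Extend the unnormalised $\mu_{\rm in}$ by $\lambda\,p_{\theta_0}(u,y)$, where $0<\lambda\le1$.

The marginal likelihood is now $Qe^{-m\|\theta\|^2/2}$. As a function of $\theta$, $-\log\mathcal N_R(u;\theta)$ is an affine function plus the log-Laplace transform of a compactly supported measure. It is convex with bounded Hessian, so Assumptions 1–3 hold with $l>0$.

Conditioned on $\mathcal X_1$, $\mu_n$ is the same function of the past as before. We show that, if (13) holds up to time $n$, the new states change the drift by at most $\eta$.

Let $\mathrm{Var}_n$ be the total variance of $\theta_{\max(n-j,0)}$ when $j$ has law $w$. For small $\sigma$, $\mathcal N_R$ is at most twice the unconditioned density at these parameters. Completing the square, the unnormalised mass of $\mathcal X_2$ in (2) is at most $2Q\lambda^{\epsilon_n}e^{-\mathrm{Var}_n/(2\sigma^2)}$. The unnormalised mass of $\mathcal X_1$ is bounded below, and the gradients are $O(\sigma^{-2})$. The drift thus changes by at most
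$$C\sigma^{-2}\lambda^{\epsilon_n}e^{-\mathrm{Var}_n/(2\sigma^2)},$$
with $C$ independent of $\sigma,\lambda,\gamma,n$.

If $\gamma n\ge\tau/2$, compare the indices with $\gamma j\le\tau/8$ and those with $3\tau/8\le\gamma j\le\tau/2$. Both groups have mass bounded below, and by (13) their phases differ by between $\Omega\tau/5$ and $\Omega\tau$. So $\mathrm{Var}_n$ is bounded below, and a small fixed $\sigma$ makes the change at most $\eta$. If $\gamma n<\tau/2$, then $\epsilon_n$ is bounded below, and a small fixed $\lambda$ does the same.

By induction on $n$, the run solves (12), even with a further drift error of size $\eta$. Lemma 3 gives $\phi_n\to\infty$ and
$$f(\theta_n)-\min f\ge\beta\Omega(1-3\delta)^2/4\ge1.\qquad∎$$

## D Proof of Proposition 3

**Integrability.** Under Assumptions 1 and 2, $\nabla U(\cdot,x)$ is $L$-Lipschitz, and
$$\pi_\theta\big(e^{-\langle\nabla U(\theta,\cdot),v\rangle}\big)\le e^{L\|v\|^2/2+f(\theta)-f(\theta+v)}<\infty\qquad\text{for all }v.$$
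So $\nabla U$ has exponential moments under every posterior, and $\nabla f(\theta)=\pi_\theta(\nabla U(\theta,\cdot))$. For $n\ge J$, $\mu_n$ is bounded by a multiple of $\sum_jw_j\pi_{\theta_{n-j}}$. All terms in (6)–(8) are therefore finite, with $c=w$, $r=0$ and no $\psi$-term.

**Dissipation.** For the soft weights, $a_j\propto\gamma(1-\gamma)^{j-1}\mathbf 1\{j\le J\}$, with the normalising constant of (5). Hence $a_j-a_{j+1}\ge\gamma a_j$ and $w_j\le a_j/\gamma$ for $j\ge1$. Together with (8), this gives
$$E_{n+1}\le E_n-\gamma\mathcal T_n,\qquad\sum_jw_j\|\theta_{n-j}-\theta_n\|^2\le2\mathcal T_n.\tag{15}$$

**Posterior error.** Assumption 1 gives
$$f(\theta')\le\mathcal F(\theta',\pi_\theta)\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2.\tag{16}$$
Thus $m\le L$ and, by convexity of $f$, $\mathrm{KL}(\pi_\theta|\pi_{\theta'})\le L\|\theta'-\theta\|^2/2$.

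The function $D(\theta)=\mathrm{KL}(\mu_n|\pi_\theta)=\mathcal F(\theta,\mu_n)-f(\theta)$ is nonnegative, and $L\|\cdot\|^2/2-D$ is convex. Therefore $\|\nabla D\|^2\le2LD$, and so
$$D(\theta')\le2D(\theta)+L\|\theta'-\theta\|^2.$$
Since $\mu_n$ minimises $\sum_jw_j\mathrm{KL}(\cdot|\pi_{\theta_{n-j}})$, comparison with $\pi_{\theta_n}$ gives $\sum_jw_jD(\theta_{n-j})\le L\mathcal T_n$. It follows that
$$\mathrm{KL}(\mu_n|\pi_{\theta_n})\le4L\mathcal T_n,\qquad\|\nabla D(\theta_n)\|^2\le8L^2\mathcal T_n.\tag{17}$$

**Contraction.** The update is $\theta_{n+1}=\theta_n-\gamma(\nabla f+\nabla D)(\theta_n)$. By (16), (17) and $\gamma L\le1$,
$$f(\theta_{n+1})\le f(\theta_n)-\frac\gamma2\|\nabla f(\theta_n)\|^2+4\gamma L^2\mathcal T_n.$$
Let $f^\star=\min f$ and $\Psi_n=f(\theta_n)-f^\star+8L^2(E_n-f^\star)$. With (15),
$$\Psi_{n+1}\le\Psi_n-\gamma\Big(\frac12\|\nabla f(\theta_n)\|^2+4L^2\mathcal T_n\Big).\tag{18}$$

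Next, $\Phi_n\le\mathcal G_n(\pi_{\theta_n})$ and $f-f^\star\le\|\nabla f\|^2/(2m)$. By (15), (16) and $m\le L$,
$$E_n-f^\star\le f(\theta_n)-f^\star+\|\nabla f(\theta_n)\|\sqrt{2\mathcal T_n}+(1+L)\mathcal T_n\le\frac{\|\nabla f(\theta_n)\|^2}m+(1+2L)\mathcal T_n.$$
Since $2+4L\le(1+16L^2)/m$, we obtain
$$\Psi_n\le\frac{1+16L^2}m\Big(\frac12\|\nabla f(\theta_n)\|^2+4L^2\mathcal T_n\Big).$$
Substituting this into (18) gives the stated contraction of $\Psi_n$.

Finally, $E_n-f^\star\ge\mathcal T_n$. So (17) and strong convexity give $\Psi_n\ge\frac m2\|\theta_n-\theta^\star\|^2+2L\,\mathrm{KL}(\mu_n|\pi_{\theta_n})$. ∎
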